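\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ln}{\mathcal{L}}

\begin{document}
\title{The joint entropy of $k$-wise independence beyond unbiased bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prescribe the distributions of $n$ nonconstant random variables, where every possible value has probability at least a fixed $\delta>0$. We prove that their least joint entropy is $\log n+O((\log\log n)^2)$ under $3$-wise independence, and $2\log n+O((\log\log n)^2)$ under $4$-wise independence. For every fixed $k\ge3$ we obtain the upper bound $(k-2)\log n+O((\log\log n)^2)$.

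Under $5$-wise independence, we show that the least R\'enyi (collision) entropy is $2\log n+O(\log\log n)$. If the variables are uniform on a fixed finite field, we also attain Shannon entropy at most $\frac52\log n+O((\log\log n)^2)$.

For such marginals and $k=3,4$, this answers a question of Babai and of Gavinsky and Pudl\'ak up to the stated additive error.
\end{abstract}

\section{Introduction}

How little entropy can $n$ random variables have if each has a prescribed distribution and any $k$ of them are independent? A \emph{$k$-wise independent coupling} of distributions $\mu_1,\dots,\mu_n$ is a random vector $X=(X_1,\dots,X_n)$ in which $X_i$ has distribution $\mu_i$ and every set of at most $k$ coordinates is independent. We measure it by its Shannon entropy and its R\'enyi entropy,
\[
\Ent(X)=-\sum_x\Pr(X=x)\log\Pr(X=x),\qquad
\Ent_2(X)=-\log\sum_x\Pr(X=x)^2 .
\]
Logarithms are binary, and $\Ent(X)\ge\Ent_2(X)$. We call a distribution $\mu$ on a finite set $\Sigma$ \emph{$\delta$-bounded} if $|\Sigma|\ge2$ and $\mu(\sigma)\ge\delta$ for all $\sigma\in\Sigma$.

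The question comes from Babai~\cite{Bab} and from Gavinsky and Pudl\'ak~\cite{GP}. For fixed $k$ and $\delta$, the argument of~\cite{GP} gives the entropy version of Rao's bound~\cite{Rao}:
\begin{equation}\label{eq:lower}
\Ent(X)\ \ge\ \Ent_2(X)\ \ge\ \lfloor k/2\rfloor\log n-O(1).
\end{equation}
For unbiased bits, duals of BCH codes attain this. Bhangale and Potukuchi~\cite{BP} treated unbiased bits with $k$ proportional to $n$, also by bounding $\Ent_2$. Here we keep $k$ fixed and let the marginals vary.

For the uniform distribution on $\F_q$, upper bounds come from duals of linear codes of distance $k+1$. The codes of Yekhanin and Dumer~\cite{YD} give the coefficient $k-2+\frac1{k-1}$ in front of $\log n$, which is $\frac32$ for $k=3$ and $\frac73$ for $k=4$. Those of Dumer~\cite{Dum} give $\frac73$ for $k=4$ and $3$ for $k=5$. Better coefficients are known when $q$ is small. For $q>2$, however, the cap set theorem~\cite{EG} shows that no $\F_q$-linear code gives the coefficient $1$ at $k=3$; see~\cite[Proposition 1.3]{Yek}. For bits with arbitrary biases, there are sample spaces of size $O(n^k)$~\cite{KMe}, and Karloff and Mansour~\cite{KMa} showed that this size can be necessary.

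Our first theorem shows that \eqref{eq:lower} is nevertheless almost exact for $k=3$ and $k=4$. We assume $n\ge4$ throughout.

\begin{theorem}\label{thm:main}
Let $k\ge3$, and let $\mu_1,\dots,\mu_n$ be $\delta$-bounded. They have a $k$-wise independent coupling $X$ with
\[
\Ent(X)\le(k-2)\log n+O_k\Big(\log\log n\cdot\log\frac{\log n}{\delta}\Big).
\]
In particular, for fixed $\delta$ and $k\in\{3,4\}$, the least entropy of such a coupling is $\lfloor k/2\rfloor\log n+O((\log\log n)^2)$.
\end{theorem}

The independence is exact, and the marginals may differ from each other and have irrational probabilities. By the theorem of Knuth and Yao~\cite{KY}, the same bound holds for the expected number of fair coin tosses needed to sample $X$.

The next two theorems go below the coefficient $k-2$.

\begin{theorem}\label{thm:five}
For every prime power $q$ there are $5$-wise independent variables $X=(X_1,\dots,X_n)$, each uniform on $\F_q$, with
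\[
\Ent(X)\le\tfrac52\log n+O_q((\log\log n)^2).
\]
\end{theorem}

\begin{theorem}\label{thm:renyi}
Let $k\ge5$ be odd, and let $\mu_1,\dots,\mu_n$ be $\delta$-bounded. They have a $k$-wise independent coupling $X$ with
\[
\Ent_2(X)\le(k-3)\log n+O_k\Big(\log\frac{\log n}{\delta}\Big).
\]
In particular, for fixed $\delta$ and $k=5$, the least R\'enyi entropy of such a coupling is $2\log n+O(\log\log n)$.
\end{theorem}

We do not determine the leading coefficient of the Shannon entropy for $k\ge5$, or of the R\'enyi entropy for $k\ge6$.

The closest earlier work is a recent theorem of Yekhanin~\cite{Yek}, who constructs nonlinear codes of distance $k+1$ with $(k-2)\log n+O(\sqrt{\log n})$ bits of redundancy over any fixed alphabet. These codes have no duals, so they do not directly give independent variables. We share his starting point, which is the observation of~\cite{YD} that $k-2$ power sums leave only finitely many affine patterns of dependent positions. Yekhanin removes the patterns by putting the positions in a Behrend-type set~\cite{Beh}. For $k=3$ the patterns include three-term progressions, and by the theorem of Kelley and Meka~\cite{KeM}, restricting to a progression-free set of integers must lose $(\log n)^{\Omega(1)}$ bits.

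We keep the patterns and cancel their effect. We start with a distribution of low entropy, and with small probability replace it by a second distribution that has the opposite errors. Repair by mixing goes back to Alon, Goldreich and Mansour~\cite{AGM}; see also~\cite{OZ}. The point here is that a whole pattern, with about $n^2$ tuples, can be repaired at once, with a probability proportional to the error on a single tuple. This already gives Theorem~\ref{thm:renyi}, so we prove that theorem first, in Section~\ref{sec:renyi}.

For Shannon entropy, the probability of repair has to tend to zero. To arrange this, we also hash a short fingerprint of each position. The fingerprint is computed by repeated halving, and a halving step can lose a nonzero difference only if a certain matrix has rank one. That is a quadratic condition, and quadratic conditions on the common difference of a pattern add nothing to the cost of repair. Section~\ref{sec:main} carries this out, and Section~\ref{sec:five} applies it to $5$-wise independence.

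\section{Preliminaries}

We first record the lower bound~\eqref{eq:lower}, following~\cite{GP}.

\begin{fact}
Let $h=\lfloor k/2\rfloor\le n$. In a $k$-wise independent coupling of $n$ $\delta$-bounded distributions, every outcome has probability at most $\delta^{-h}/\binom nh$.
\end{fact}

\begin{proof}
Let $\phi_i$ be the indicator of one value of $X_i$, normalized to have mean $0$ and variance $1$. Then $\phi_i^2\ge\delta$ everywhere. The products of $h$ distinct $\phi_i$ are orthonormal. Bessel's inequality for the indicator of $X=x$ gives $\Pr(X=x)^2\binom nh\delta^h\le\Pr(X=x)$.
\end{proof}

From now on the variables are indexed by an $n$-element subset $A$ of a finite field $F$. We write $|F|=N=p^M$ with $p$ prime, and
\[
\psi(y)=\exp\big(2\pi\sqrt{-1}\,\Tr_{F/\F_p}(y)/p\big).
\]
The variable with index $a$ has alphabet $\Sigma_a$ and prescribed $\delta$-bounded distribution $\mu_a$. Note that $|\Sigma_a|\le1/\delta$. Let $U_a\subset\C^{\Sigma_a}$ be the space of vectors whose entries sum to zero, and let $\one_\sigma$ denote the unit vector at $\sigma$.

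\begin{definition}[Defect and cost]
The \emph{defect} of a random vector $Y\in\prod_a\Sigma_a$ is the family of tensors
\[
\Delta_Y(T)=\E\bigotimes_{a\in T}(\one_{Y_a}-\mu_a),\qquad T\subseteq A,\quad 1\le|T|\le k.
\]
A family $\Delta$ of tensors has \emph{cost at most $c$}, where $c\ge0$, if $\Delta=c\,\Delta_Y$ for some $Y$.
\end{definition}

Expanding the products shows that $Y$ is a $k$-wise independent coupling of the $\mu_a$ exactly when $\Delta_Y=0$. The defect of a mixture is the corresponding average of defects. Hence a bound on the cost may be increased (mix with the product distribution), and the cost of a nonnegative combination is at most the same combination of the costs. Changing the sign of $\Delta$ can change its cost greatly, and this is the difficulty to be overcome.

\begin{fact}\label{fact:repair}
If $-\Delta_{X^0}$ has cost at most $\varepsilon$, then there is a $k$-wise independent coupling $X$ such that $\Pr(X=x)\ge\Pr(X^0=x)/(1+\varepsilon)$ for all $x$, and
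\[
\Ent(X)\le\Ent(X^0)+1+\varepsilon k\log(1+n/\delta).
\]
\end{fact}

\begin{proof}
Write $-\Delta_{X^0}=\varepsilon\Delta_Y$. By Carath\'eodory's theorem, we may assume that $Y$ has at most $\sum_{r=0}^k\binom nr\delta^{-r}\le(1+n/\delta)^k$ outcomes. Let $X$ be $X^0$ with probability $1/(1+\varepsilon)$ and $Y$ otherwise.
\end{proof}

We will decompose defects into pieces of the following kind.

\begin{definition}[Weighted relations]
A \emph{weight system} $u$ of length $r$ consists of vectors $u_j(a)\in U_a$ with $\|u_j(a)\|_\infty\le1$, for $j\in[r]$ and $a\in A$. Given a set $R\subseteq A^r$ of tuples with distinct entries, put
\[
[R;u](T)=\sum_{\substack{(a_1,\dots,a_r)\in R\\ \{a_1,\dots,a_r\}=T}}\ \bigotimes_{j=1}^r u_j(a_j),
\]
where $u_j(a_j)$ occupies the tensor position $a_j$. This is zero when $|T|\ne r$.
\end{definition}

A sign, or any complex factor of modulus at most one, can be absorbed into $u_1$. We will do this without comment.

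A \emph{labeling} of $T$ gives each $a\in T$ a \emph{slot} $j(a)\in[r]$ and a sign $s(a)\in\{1,-1\}$. It is \emph{admissible} if the sum of the signs in a slot is the same for all $r$ slots. We call this common sum the \emph{charge}. If the charge is $c$, then
\begin{equation}\label{eq:charge}
|T|-|c|r\ \text{ is a nonnegative even integer.}
\end{equation}
Write $u_j^{1}=u_j$ and $u_j^{-1}=\overline{u_j}$. All our repairs come from the next fact.

\begin{fact}\label{fact:slots}
Let $u$ be a weight system of length $r\ge2$, and put $\eta=\delta/(2r)$. Let $\varphi_1,\dots,\varphi_r$ be jointly distributed random functions from $A$ to the unit circle. There is a random vector $Y$ with
\[
\Delta_Y(T)=\eta^{|T|}\sum_{\text{admissible }(j,s)}
\E\Big[\prod_{a\in T}\varphi_{j(a)}(a)^{s(a)}\Big]\bigotimes_{a\in T}u_{j(a)}^{s(a)}(a).
\]
\end{fact}

\begin{proof}
Independently of the $\varphi_j$, choose $(\gamma_1,\dots,\gamma_r)$ uniformly among tuples of unit complex numbers with product $1$. Put
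\[
\xi_a=2\eta\,\re\sum_{j=1}^r\gamma_j\varphi_j(a)u_j(a).
\]
Then $\xi_a\in U_a$ is real and $\|\xi_a\|_\infty\le\delta$, so $\mu_a+\xi_a$ is a probability vector. Given these vectors, sample the $Y_a$ from them independently. This gives $\Delta_Y(T)=\E\bigotimes_{a\in T}\xi_a$. Now expand, and use that $\E\prod_j\gamma_j^{n_j}$ is $1$ if all the integers $n_j$ are equal and is $0$ otherwise.
\end{proof}

Finally, we need to turn a uniform element of $F$ into a sample from $\mu_a$. Fix a basis $\beta_1,\dots,\beta_M$ of $F$ over $\F_p$. The \emph{digits} of $y\in F$ are $y_l=\Tr_{F/\F_p}(\beta_ly)\in\{0,\dots,p-1\}$. Let $I(y)$ be the half-open interval of length $1/N$ that starts at $\sum_l y_lp^{-l}$. For each $a$, split $[0,1)$ into intervals $J_{a,\sigma}$ of lengths $\mu_a(\sigma)$, and define $g_a(y)\in U_a$ by
\[
g_a(y)(\sigma)=N\,|I(y)\cap J_{a,\sigma}|-\mu_a(\sigma).
\]
To \emph{round} a vector $(y_a)_{a\in A}$ means to sample its coordinates independently from the distributions $\mu_a+g_a(y_a)$. Such a distribution is a point mass for all but at most $1/\delta$ values of $y_a$. We call those values \emph{ambiguous} for $a$.

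For $t\ne0$, put $w(t)=4p^{1-l}$, where $l$ is least such that $t$ is in the $\F_p$-span of $\beta_1,\dots,\beta_l$.

\begin{fact}\label{fact:round}
We have $g_a(y)=\sum_{t\ne0}\widehat g_a(t)\psi(ty)$, where $\widehat g_a(t)\in U_a$ and $\|\widehat g_a(t)\|_\infty\le w(t)$. Also, $\sum_{t\ne0}w(t)\le4pM$.
\end{fact}

\begin{proof}
The function $g_a$ has mean zero. For $0\le b\le1$, the function $y\mapsto N|I(y)\cap[0,b)|$ is a combination of indicators of sets obtained by fixing the first $l$ digits. For each $l\in[M]$ at most $p$ such sets occur, with coefficients in $[0,1]$. The Fourier transform of each has modulus $p^{-l}$ on the span of $\beta_1,\dots,\beta_l$ and vanishes elsewhere. Summing the geometric series for both endpoints of $J_{a,\sigma}$ gives the first bound. The second holds because the $l$th span has $p^l$ elements.
\end{proof}

\section{R\'enyi entropy of $k$-wise independent distributions where $k$ is odd}
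\label{sec:renyi}

For distinct $\lambda_1,\dots,\lambda_r\in F$, define the \emph{pattern}
\[
\Ln_\lambda=\{(x+\lambda_1v,\dots,x+\lambda_rv):x,v\in F,\ v\ne0\}\cap A^r.
\]
We begin by showing that a pattern can be repaired with no side effects.

\begin{lemma}\label{lem:lines}
Let $h=\lfloor k/2\rfloor$. Suppose that $p>h$, that $r\in\{k-1,k\}$, and that $r\ge h+2$. Then $\re[\Ln_\lambda;u]$ has cost $O_k(\delta^{-r})$ for every weight system $u$ of length $r$.
\end{lemma}

\begin{proof}
For $1\le i\le h$, let $C_i\subseteq F^r$ be the Reed--Solomon code obtained by evaluating the polynomials of degree at most $i$ at $\lambda_1,\dots,\lambda_r$. Its minimum distance is $r-i$. Choose $c^{(i)}\in C_i^\perp$ uniformly and independently, and apply Fact~\ref{fact:slots} with
\[
\varphi_j(a)=\psi\Big(\sum_{i=1}^h c^{(i)}_ja^i\Big).
\]
Given a labeling, define $m^{(i)}\in F^r$ by $m^{(i)}_j=\sum_{a:\,j(a)=j}s(a)a^i$. The expectation in Fact~\ref{fact:slots} is $1$ if $m^{(i)}\in C_i$ for all $i\le h$, and is $0$ otherwise. Since $2r>k$, the charge is $0$, $1$ or $-1$.

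Suppose the charge is $1$. As $r+2>k$, \eqref{eq:charge} shows that slot $j$ holds exactly one element $a_j$, with positive sign. The condition $m^{(1)}\in C_1$ says that $(a_1,\dots,a_r)\in\Ln_\lambda$, and it implies the other conditions. These labelings contribute $\eta^r[\Ln_\lambda;u]$. Those of charge $-1$ contribute its complex conjugate.

Suppose the charge is $0$ and the expectation is $1$. Let $\rho$ be the number of nonempty slots. Pick one of them, and say that it has $e$ elements of each sign. Every other nonempty slot has at least two elements, so $e+\rho-1\le h\le r-2$. For $i\le e$, the codeword $m^{(i)}$ therefore has weight at most $\rho<r-i$, and must be zero. Thus the positive and the negative elements of our slot have the same first $e$ power sums. Since $p>e$, Newton's identities show that these two sets are equal. This is impossible, as they are disjoint and nonempty.

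Hence $\Delta_Y=2\eta^r\re[\Ln_\lambda;u]$.
\end{proof}

In the rest of this section and in the next, $p$ is the least prime greater than $k$, and $0\notin A$. Fix $d\ge1$ such that
\begin{equation}\label{eq:d}
d=k-2,\qquad\text{or}\qquad k\text{ is odd and }d=k-3 .
\end{equation}
Let $f(a)=\theta_1a+\dots+\theta_da^d$, where the $\theta_i$ are independent and uniform in $F$. For $t\in(F^*)^r$, let $R_t$ be the set of tuples of distinct elements of $A$ such that
\[
\sum_{j=1}^r t_ja_j^i=0\qquad(1\le i\le d).
\]
On tuples of distinct elements, $\E\,\psi(\sum_jt_jf(a_j))$ is the indicator of $R_t$. The next fact is due to Yekhanin and Dumer~\cite{YD}; see also~\cite[Section 3]{Yek}. We include its short proof.

\begin{fact}\label{fact:YD}
\begin{enumerate}
\item[(a)] $R_t$ is empty if $r\le d$, or if $r=d+1$ and $\sum_jt_j=0$.
\item[(b)] If $r=d+2$ and $\sum_jt_j=0$, then $R_t$ is a disjoint union of at most $d!$ patterns $\Ln_\lambda$.
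\item[(c)] If in (b) all $t_j$ lie in a subfield $K_0$, then all $\lambda_j$ lie in the extension of $K_0$ of degree $(d!)!$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (a) follows from the Vandermonde determinant. In (b) the equations hold for $0\le i\le d$, so they are invariant under affine maps of $F$. Normalize a solution to $(0,1,\lambda_3,\dots,\lambda_r)$. The Jacobian determinant in the last $d$ variables is
\[
d!\prod_{j\ge3}t_j\prod_{3\le i<j}(\lambda_j-\lambda_i)\ne0.
\]
So the normalized solutions with distinct entries are isolated, and by B\'ezout's theorem there are at most $d!$ of them. In (c), the map $y\mapsto y^{|K_0|}$ permutes these solutions, so its $(d!)!$-th iterate fixes each one.
\end{proof}

Most of the relations $R_t$ are not unions of a few patterns. They can be repaired all the same.

\begin{lemma}\label{lem:relations}
Assume \eqref{eq:d}. For all $r\le k$, all $t\in(F^*)^r$ and all weight systems $u$ of length $r$, the family $\re[R_t;u]$ has cost $O_k(\delta^{-r})$.
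\end{lemma}

\begin{proof}
By \eqref{eq:d}, Lemma~\ref{lem:lines} applies with $r=d+2$. Together with Fact~\ref{fact:YD}, it settles the case where $\sum_jt_j=0$ and $r\le d+2$.

For the general case we use downward induction on $r$. We may assume $r\ge d+1\ge2$. Apply Fact~\ref{fact:slots} with $\varphi_j(a)=\psi(t_jf(a))$. Listing the elements of $T$ in every possible order, we obtain
\[
\Delta_Y=\sum_{r'=1}^k\frac{\eta^{r'}}{r'!}\sum_{(j_1,s_1),\dots,(j_{r'},s_{r'})}\re[R_{t'};u'].
\]
Here the inner sum is over admissible sequences of labels, $t'_l=s_lt_{j_l}$, and $u'_l=u_{j_l}^{s_l}$. We may take real parts because $\Delta_Y$ is real.

The terms with charge $\pm1$ and $r'=r$ add up to $2\eta^r\re[R_t;u]$. By \eqref{eq:charge}, every other term of nonzero charge has $r'>r$, so it is covered by induction; there are no such terms when $r=k$. A term of charge $0$ has $\sum_lt'_l=0$ and $r'$ even. Then $r'\le d+2$ by \eqref{eq:d}, so it is covered by the first paragraph.

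Thus each of the $O_k(1)$ unwanted terms, with its sign reversed, has cost $\eta^{r'}O_k(\delta^{-r'})=O_k(1)$. Subtract these terms from $\Delta_Y$ and divide by $2\eta^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
Put $\Lambda=(\log n)/\delta$ and $d=k-3$. Let $N$ be the least power of $p$ with $N\ge2n/\delta$, so that $M=O_k(\Lambda)$. Obtain $X^0$ by rounding $(f(a))_{a\in A}$. Write
\[
W(t)=\prod_jw(t_j),\qquad u^t_j(a)=\widehat g_a(t_j)/w(t_j).
\]
By Fact~\ref{fact:round}, $u^t$ is a weight system and
\[
\Delta_{X^0}=\sum_{r=1}^k\frac1{r!}\sum_{t\in(F^*)^r}W(t)\re[R_t;u^t].
\]
The coefficients add up to $O_k(M^k)$. By Lemma~\ref{lem:relations}, $-\Delta_{X^0}$ has cost at most $\varepsilon=O_k(\Lambda^{2k})$. Let $X$ be the coupling from Fact~\ref{fact:repair}.

Each $f(a)$ is uniform, so the probability that some coordinate is ambiguous is at most $n/(\delta N)\le\frac12$. If none is, then $f$ determines $X^0$. So there are at most $N^d$ outcomes of $X$ with total probability at least $1/(2+2\varepsilon)$. By the Cauchy--Schwarz inequality,
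\[
\Ent_2(X)\le d\log N+2\log(2+2\varepsilon)=(k-3)\log n+O_k(\log\Lambda).
\]
For $k=5$ the matching lower bound is \eqref{eq:lower}.
\end{proof}

\section{Entropy of $k$-wise independent distributions}
\label{sec:main}

To control the Shannon entropy we must bring the cost down to about $1/\log n$, while adding very little to the seed.

Let $K$ be a subfield of $F$, and put $\ell=\lceil\log[F:K]\rceil$. Identify $F$ with a $K$-subspace of $K^{2^\ell}$. Fix a representative in $K^2$ of each of the $|K|+1$ points of the projective line. Let $z=(z_1,\dots,z_\ell)$ consist of independent uniform choices among these representatives.

\begin{definition}[Fingerprint]
For $v\in F$, put $v^{(0)}=v$. For $1\le i\le\ell$, let $V^{(i)}$ be the matrix whose two columns are the two halves of $v^{(i-1)}$, and put $v^{(i)}=V^{(i)}z_i$. The \emph{fingerprint} of $v$ is $\pi_z(v)=v^{(\ell)}\in K$.
\end{definition}

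The map $\pi_z$ is $K$-linear. It evaluates a multilinear form at a random point, so the usual bound for $v\ne0$ is $\Pr_z(\pi_z(v)=0)\le\ell/|K|$. We need this function of $v$ to be small in a stronger sense.

\begin{lemma}\label{lem:quadratic}
Let $\chi$ be a nontrivial additive character of $K$. There are $K$-quadratic forms $Q_\nu:F\to K$ and real numbers $c_\nu$ with $\sum_\nu|c_\nu|\le2\ell/|K|$ such that
\[
\Pr_z(\pi_z(v)=0)=\sum_\nu c_\nu\,\chi(Q_\nu(v))\qquad\text{for all }v\ne0 .
\]
\end{lemma}

\begin{proof}
Fix $z_1,\dots,z_{i-1}$. If $V^{(i)}$ has rank two, then $v^{(i)}\ne0$. If it has rank one, then $v^{(i)}=0$ for exactly one choice of $z_i$. Splitting according to the first $i$ with $v^{(i)}=0$, we get
\[
\Pr_z(\pi_z(v)=0)=\frac1{|K|+1}\sum_{i=1}^\ell\E_{z_1,\dots,z_{i-1}}
\Big[\one(\operatorname{rank}V^{(i)}\le1)-\one(V^{(i)}=0)\Big].
\]
The entries of $V^{(i)}$ are linear in $v$. So each of the two events says that some quadratic forms $B_1,\dots,B_b$ vanish at $v$. These are the $2\times2$ minors in the first case and the squares of the entries in the second. The indicator of such an event is the average of $\chi(\sum_l\alpha_lB_l(v))$ over $\alpha\in K^b$.
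\end{proof}

For a pattern with $\lambda\in K^r$, define $[\Ln_\lambda;u]^*$ in the same way as $[\Ln_\lambda;u]$, but multiply the term of the tuple $(x+\lambda_jv)_j$ by $\Pr_z(\pi_z(v)=0)$.

\begin{lemma}\label{lem:damped}
Let $r\ge3$, and let $\lambda\in K^r$ have distinct entries. Suppose that $\re[\Ln_\lambda;u]$ has cost at most $c$ for every weight system $u$. Then $\re[\Ln_\lambda;u]^*$ has cost at most $2c\ell/|K|$ for every weight system $u$.
\end{lemma}

\begin{proof}
For a quadratic form $Q$, the function $\tau\mapsto Q(x+\tau v)$ is given by a polynomial of degree at most two over $K$, and its coefficient of $\tau^2$ is $Q(v)$. Interpolating at $\lambda_1,\lambda_2,\lambda_3$ gives
\begin{equation}\label{eq:three}
Q(v)=\sum_{j=1}^3\kappa_jQ(x+\lambda_jv),\qquad
\kappa_j=\prod_{i\in[3]\setminus\{j\}}(\lambda_j-\lambda_i)^{-1}.
\end{equation}
So multiplying the term of each tuple by $\chi(Q(v))$ is the same as multiplying $u_j(a)$ by $\chi(\kappa_jQ(a))$ for $j=1,2,3$. The result is again a weight system. Now apply Lemma~\ref{lem:quadratic}.
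\end{proof}

Identity \eqref{eq:three} is the familiar one behind quadratic examples for arithmetic progressions; see~\cite{Gow}.

The families $[\Ln_\lambda;u]^*$ arise when we hash the fingerprint. Let $P$ be a uniformly random polynomial over $K$ of degree less than $k$, independent of $z$. Let $r\le k$, let $\lambda\in K^r$ have distinct entries, and let $t\in(K^*)^r$ have sum zero. Then
\begin{equation}\label{eq:hash}
\E_{z,P}\,\chi\Big(\sum_{j=1}^r t_jP\big(\pi_z(x+\lambda_jv)\big)\Big)=\Pr_z(\pi_z(v)=0).
\end{equation}
Indeed, if $\pi_z(v)=0$, the fingerprints are all equal and the sum vanishes. Otherwise they are distinct, and the values of $P$ at them are independent and uniform.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Lambda=(\log n)/\delta$ and $d=k-2$. Choose fields $K_0\subseteq K\subseteq F$ as follows. The size $L$ of $K_0$ is the least power of $p$ with $L\ge\Lambda^{2k+2}$. The field $K$ has degree $(d!)!$ over $K_0$. The field $F$ is the smallest extension of $K$ with $N\ge2n/\delta$. Since $|K|\ge2/\delta$, we have $N\le n|K|^2$. Therefore
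\[
\log|K|=O_k(\log\Lambda),\qquad \log N=\log n+O_k(\log\Lambda),
\]
and also $M=O_k(\Lambda)$ and $\ell=O(\log\log n)$.

Choose the basis used for rounding so that it begins with a basis of $K_0$. Then
\begin{equation}\label{eq:deep}
w(t)\le4/L\qquad\text{for }t\notin K_0 .
\end{equation}
Choose $\iota\in F$ such that $\chi(y)=\psi(\iota y)$ is nontrivial on $K$. Choose a multiset $S$ of $O(L^2\log N)$ elements of $F$ such that
\begin{equation}\label{eq:bias}
\big|\E_{\theta_0\in S}\,\psi(b\theta_0)\big|\le1/L\qquad\text{for all }b\ne0 .
\end{equation}
A random multiset has this property, by Hoeffding's inequality and a union bound.

The seed consists of $f$, $z$, $P$ and a uniform $\theta_0\in S$, all independent. Obtain $X^0$ by rounding
\[
y_a=\theta_0+f(a)+\iota P(\pi_z(a)),\qquad a\in A.
\]
Each $y_a$ is uniform, so the expected number of ambiguous coordinates is at most $\frac12$. The entropy of $X^0$ given the seed is thus at most $\log(1/\delta)$, and
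\begin{align}
\Ent(X^0)&\le d\log N+\log|S|+\ell\log(|K|+1)+k\log|K|+\log(1/\delta)\nonumber\\
&=(k-2)\log n+O_k(\log\log n\cdot\log\Lambda).\label{eq:seed}
\end{align}

We now bound the cost of $-\Delta_{X^0}$. Define $W(t)$ and $u^t$ as in the proof of Theorem~\ref{thm:renyi}, and put
\[
u^{t,z,P}_j(a)=\psi\big(t_j\iota P(\pi_z(a))\big)\,u^t_j(a).
\]
By Fact~\ref{fact:round},
\[
\Delta_{X^0}=\re\sum_{r=1}^k\frac1{r!}\sum_{t\in(F^*)^r}W(t)\cdot
\E_{\theta_0}\psi\Big(\theta_0\sum_jt_j\Big)\cdot\E_{z,P}[R_t;u^{t,z,P}].
\]
We divide the vectors $t$ into three classes, and bound the cost of the negative of each contribution.

\emph{Vectors with $\sum_jt_j\ne0$.} By \eqref{eq:bias}, their coefficients have total absolute value $O_k(M^k/L)$. By Lemma~\ref{lem:relations}, the cost is $O_k(\delta^{-k}M^k/L)$.

\emph{Vectors with $\sum_jt_j=0$ and some $t_j\notin K_0$.} That entry is determined by the others, and its weight is at most $4/L$ by \eqref{eq:deep}. So the coefficients again total $O_k(M^k/L)$, and the cost is $O_k(\delta^{-k}M^k/L)$.

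\emph{Vectors with $\sum_jt_j=0$ and all $t_j\in K_0$.} By Fact~\ref{fact:YD}, only $r=k$ contributes, and then $R_t$ is a disjoint union of at most $d!$ patterns with $\lambda\in K^k$. By \eqref{eq:hash},
\[
\E_{z,P}[R_t;u^{t,z,P}]=\sum_\lambda[\Ln_\lambda;u^t]^* .
\]
By Lemmas~\ref{lem:lines} and~\ref{lem:damped}, the cost of this class is $O_k(\delta^{-k}M^k\ell/|K|)$.

Since $\ell\le M$ and $|K|\ge L$, the total cost is $O_k(\Lambda^{2k+1}/L)=O_k(1/\Lambda)$. As $\log(1+n/\delta)=O(\Lambda)$, Fact~\ref{fact:repair} gives a $k$-wise independent coupling with $\Ent(X)\le\Ent(X^0)+O_k(1)$. The theorem follows from \eqref{eq:seed} and, for $k=3,4$, from \eqref{eq:lower}.
\end{proof}

\emph{Remark:} Theorem~\ref{thm:main} fails if entropy is replaced by the logarithm of the support size; compare~\cite{KMa}. Take bits whose means lie in $[\frac13,\frac23]$ and are algebraically independent. Each product of $k$ distinct means is a sum of probabilities of outcomes. These $\binom nk$ products are linearly independent over the rationals, so there are at least $\binom nk$ outcomes. For $k=4$, every sample space for these bits has size $\Omega(n^4)$, while the least entropy is $(2+o(1))\log n$.

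\section{Entropy of $5$-wise independent distributions over a finite field}
\label{sec:five}

Here $k=5$, every $\mu_a$ is uniform on $\F_q$, and $F=\F_{q^{2m}}$. The characteristic $p$ is now that of $\F_q$, so we first remove the restriction on it in Lemma~\ref{lem:lines}.

\begin{lemma}\label{lem:two}
For $k=5$ and $r\in\{4,5\}$, Lemma~\ref{lem:lines} also holds when $p=2$.
\end{lemma}

\begin{proof}
For each $b\in F$ there is a function $\Psi$ from $F$ to the unit circle with
\begin{equation}\label{eq:refine}
\Psi(x+y)=\Psi(x)\Psi(y)\psi(bxy).
\end{equation}
To see this, let $G$ be the symmetric $0/1$ matrix of the form $\Tr_{F/\F_2}(bxy)$ in some basis. Take $\Psi(x)=(\sqrt{-1})^{x^TGx}$, with the coordinates of $x$ lifted to integers. The exponent is well defined modulo $4$.

Let $C_1,C_2$ be as in Lemma~\ref{lem:lines}. Choose $c\in C_1^\perp$ and $(b_1,\dots,b_r)\in C_2^\perp$ uniformly and independently, and let $\Psi_j$ satisfy \eqref{eq:refine} with $b=b_j$. Since $\sum_jb_j(x+\lambda_jv)(x'+\lambda_jv')=0$ for all $x,v,x',v'$, the function
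\[
(x,v)\mapsto\prod_j\Psi_j(x+\lambda_jv)
\]
is a character of $F^2$. The map $(x,v)\mapsto(x+\lambda_1v,x+\lambda_2v)$ is an isomorphism. So we can multiply $\Psi_1$ and $\Psi_2$ by characters to make this function identically $1$. This preserves \eqref{eq:refine}.

Apply Fact~\ref{fact:slots} with $\varphi_j(a)=\psi(c_ja)\Psi_j(a)$. Averaging over $c$ removes every labeling with $m^{(1)}\notin C_1$. As before, the labelings of charge $\pm1$ contribute $2\eta^r\re[\Ln_\lambda;u]$.

A labeling of charge $0$ uses at most two slots, so $m^{(1)}\in C_1$ forces $m^{(1)}=0$. No slot can then consist of just two elements. Hence a single slot $j$ holds positive elements $a,a'$ and negative elements $e,e'$, with $a+a'=e+e'$. These two pairs are different, so $aa'\ne ee'$. By \eqref{eq:refine}, the expectation for this labeling is $\E\,\psi(b_j(ee'-aa'))$. It vanishes because $b_j$ is uniform, as $C_2$ has no word of weight one.
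\end{proof}

We will replace the functions $a^2$ and $a^3$ by two $\F_q$-quadratic maps, one of which takes values in the subfield $\F_{q^m}$. These maps are known from symmetric rank-metric codes; see Schmidt~\cite{Sch}.

\begin{lemma}\label{lem:rank}
Let $1\le r\le5$ and $t\in(\F_q^*)^r$. The tuples of distinct elements of $A$ that satisfy
\begin{equation}\label{eq:system}
\sum_jt_j=\sum_jt_ja_j=\sum_jt_ja_j^{1+q^{m-1}}=\sum_jt_ja_j^{1+q^m}=0
\end{equation}
form a disjoint union of at most $q^3$ patterns $\Ln_\lambda$ with $\lambda\in\F_q^r$. There are no such tuples if $r\le3$.
\end{lemma}

\begin{proof}
Consider a solution; necessarily $r\ge2$. Put $Z_i=\sum_jt_ja_j^{1+q^i}$. Then $Z_{m-1}=Z_m=0$, and $Z_{m+1}=Z_{m-1}^{q^{m+1}}=0$. By the first two equations, translating all the $a_j$ by an element of $F$ preserves these conditions. So assume $a_r=0$.

The $\F_q$-span of the $a_j$ now has dimension $s$ with $1\le s\le r-2\le3$. Let $e_1,\dots,e_s$ be a basis of it. Write $a_j=\sum_l\alpha_{jl}e_l$, and put $G_{ll'}=\sum_jt_j\alpha_{jl}\alpha_{jl'}\in\F_q$. For three consecutive values of $i$ we have
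\[
0=Z_i=\sum_{l'=1}^s\Big(\sum_{l=1}^sG_{ll'}e_l\Big)e_{l'}^{q^i}.
\]
The Moore matrix $(e_{l'}^{q^i})$ has rank $s$, because the $e_l$ are independent over $\F_q$. Hence each inner sum is zero, and so $G=0$.

It follows that the all-ones vector and the $s$ columns of $(\alpha_{jl})$ span a totally isotropic subspace of $\F_q^r$ for the nondegenerate bilinear form $\sum_jt_jx_jy_j$. They are linearly independent, since $(\alpha_{jl})$ has rank $s$ and its last row is zero. Thus $s+1\le r/2$, which gives $s=1$ and $r\ge4$.

Every solution therefore has the form $(x+\lambda_jv)_j$ for a unique $\lambda\in\F_q^r$ with $\lambda_1=0$ and $\lambda_2=1$. For such a tuple, \eqref{eq:system} is equivalent to $\sum_jt_j=\sum_jt_j\lambda_j=\sum_jt_j\lambda_j^2=0$, which does not involve $x$ or $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Let $K$ be the smallest extension of $\F_q$ with $|K|\ge(\log n)^2$. Let $F=\F_{q^{2m}}$ be the smallest extension of $K$ of even degree with at least $n$ elements. Then $N\le n|K|^2$ and $\ell=O(\log\log n)$. Choose $\theta_1,\theta_2\in F$ and $\theta_3\in\F_{q^m}$ uniformly, and choose $z$ and $P$ as in Section~\ref{sec:main}, all independently. Put
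\begin{align*}
X^0_a={}&\Tr_{F/\F_q}\big(\theta_1a+\theta_2a^{1+q^{m-1}}\big)+\Tr_{\F_{q^m}/\F_q}\big(\theta_3a^{1+q^m}\big)\\
&+\Tr_{K/\F_q}P(\pi_z(a)).
\end{align*}
Counting seeds gives
\[
\Ent(X^0)\le\tfrac52\log N+\ell\log(|K|+1)+5\log|K|=\tfrac52\log n+O_q((\log\log n)^2).
\]

Let $\chi_0$ be a nontrivial additive character of $\F_q$. For $y\in\F_q$ we can write $\one_y-\mu_a=\sum_{t\in\F_q^*}\chi_0(ty)\,b_t$, where $b_t\in U_a$ and $\|b_t\|_\infty=1/q$. Take $t\in(\F_q^*)^r$ with $r\le5$, and distinct $a_1,\dots,a_r\in A$. Averaging over the $\theta_i$ and the constant term of $P$ shows that $\E\,\chi_0(\sum_jt_jX^0_{a_j})=0$ unless \eqref{eq:system} holds. When it holds, Lemma~\ref{lem:rank} puts the tuple in a pattern with $\lambda\in K^r$. By \eqref{eq:hash} with $\chi=\chi_0\circ\Tr_{K/\F_q}$, the expectation is then $\Pr_z(\pi_z(v)=0)$.

So $-\Delta_{X^0}$ is a sum of $O_q(1)$ families $\re[\Ln_\lambda;u]^*$ with $r\in\{4,5\}$. By Lemmas~\ref{lem:lines}, \ref{lem:two} and~\ref{lem:damped}, its cost is $O_q(\ell/|K|)=O_q(1/\log n)$. Fact~\ref{fact:repair} completes the proof.
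\end{proof}

We do not know whether the error $O((\log\log n)^2)$ for $k=3,4$ can be replaced by $O(1)$. At $k=5$, Theorem~\ref{thm:renyi} shows that a lower bound on the Shannon entropy with coefficient greater than $2$, if there is one, cannot be proved through $\Ent_2$.

\begin{thebibliography}{99}
\bibitem{AGM}
N. Alon, O. Goldreich and Y. Mansour,
\emph{Almost $k$-wise independence versus $k$-wise independence},
Information Processing Letters, 88, 2003.
\bibitem{Bab}
L. Babai,
\emph{Entropy versus pairwise independence}, preliminary version, 2013.
\bibitem{Beh}
F. A. Behrend,
\emph{On sets of integers which contain no three terms in arithmetical progression},
Proceedings of the National Academy of Sciences, 32, 1946.
\bibitem{BP}
A. Bhangale and A. Potukuchi,
\emph{A short note on the joint entropy of $n/2$-wise independence},
arXiv:1709.00752, 2017.
\bibitem{Dum}
I. Dumer,
\emph{Nonbinary double-error-correcting codes designed by means of algebraic varieties},
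IEEE Transactions on Information Theory, 41, 1995.
\bibitem{EG}
J. S. Ellenberg and D. Gijswijt,
\emph{On large subsets of $\F_q^n$ with no three-term arithmetic progression},
Annals of Mathematics, 185, 2017.
\bibitem{GP}
D. Gavinsky and P. Pudl\'ak,
\emph{On the joint entropy of $d$-wise-independent variables},
Commentationes Mathematicae Universitatis Carolinae, 57, 2016.
\bibitem{Gow}
W. T. Gowers,
\emph{A new proof of Szemer\'edi's theorem},
Geometric and Functional Analysis, 11, 2001.
\bibitem{KMa}
H. Karloff and Y. Mansour,
\emph{On construction of $k$-wise independent random variables},
Combinatorica, 17, 1997.
\bibitem{KeM}
Z. Kelley and R. Meka,
\emph{Strong bounds for $3$-progressions},
Proceedings of FOCS, 2023.
\bibitem{KY}
D. E. Knuth and A. C. Yao,
\emph{The complexity of nonuniform random number generation},
in Algorithms and Complexity, Academic Press, 1976.
\bibitem{KMe}
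D. Koller and N. Megiddo,
\emph{Constructing small sample spaces satisfying given constraints},
SIAM Journal on Discrete Mathematics, 7, 1994.
\bibitem{OZ}
R. O'Donnell and Y. Zhao,
\emph{On closeness to $k$-wise uniformity},
arXiv:1806.03569, 2018.
\bibitem{Rao}
C. R. Rao,
\emph{Factorial experiments derivable from combinatorial arrangements of arrays},
Supplement to the Journal of the Royal Statistical Society, 9, 1947.
\bibitem{Sch}
K.-U. Schmidt,
\emph{Symmetric bilinear forms over finite fields with applications to coding theory},
Journal of Algebraic Combinatorics, 42, 2015.
\bibitem{Yek}
S. Yekhanin,
\emph{Nonlinear fixed-distance codes via real lifts of moment configurations},
arXiv:2610.19960, 2026.
\bibitem{YD}
S. Yekhanin and I. Dumer,
\emph{Long nonbinary codes exceeding the Gilbert--Varshamov bound for any fixed distance},
IEEE Transactions on Information Theory, 50, 2004.
\end{thebibliography}

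\end{document}
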